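# Scaling Limits of the Cavity Evolution in the SK Spin-Glass Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational principle of Aizenman, Sims and Starr is built on the mean of $\log(Z_{N+M}/Z_N)$, in the limit $N\to\infty$ followed by $M\to\infty$. In the same iterated limit we determine the law of this quantity as a process in $M$. We treat Ising models with Gaussian couplings and finitely many even $p$-spin terms, at every positive temperature and uniform field. Exactly three cases occur. In a nonzero field the limit is Brownian. In zero field the fluctuations are bounded if the Parisi measure has an atom at the origin. Otherwise, and in particular throughout the zero-field SK glass phase, they have order $M^{1/4}$ and converge to a non-Gaussian self-similar process that does not depend on the model. In that case the overlap between the Gibbs states at the two sizes has order $M^{-1/4}$ and a universal limit law.

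---

*Introduction.* A mean-field spin glass can be grown one spin at a time, keeping the couplings already drawn. Each new spin multiplies the weights of the competing states by correlated random factors, and the states keep overtaking one another. This cavity evolution lies behind the physical theory of the Sherrington–Kirkpatrick (SK) model [1,2]. Aizenman, Sims and Starr [3] turned it into a variational principle by treating a block of $N$ spins as a reservoir for $M\ll N$ further spins. They asked whether the reservoir is hierarchical, and proposed studying it through its evolution.

The static question has since been answered. Parisi's formula was proved by Guerra and Talagrand [4,5], and ultrametricity for generic models by Panchenko [6]. Aronow and Lopatto [7] recently showed that the overlaps of unperturbed even models converge to those of a Ruelle cascade. Lopatto [8] proved full replica symmetry breaking throughout the zero-field SK glass phase.

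On the dynamical side, cascades are known to be stationary under a cavity step, and stationarity has been used to characterize them [9,10]. Newman and Stein [11] proved that low-temperature SK correlations depend chaotically on the size. These results do not say how fast the state is renewed, or how far the free energy wanders meanwhile.

At a single size, $\log Z_N$ has Gaussian fluctuations of order $N^{1/2}$ in a field [12]. For the zero-field SK glass, a recent preprint [13] obtains a limit law at the scale $N^{1/6}$. The physics literature contains related replica calculations of bond chaos [14], and of the response to a small field [15], where the Parisi equation is used in a similar spirit to ours.

In this work we identify the scaling limit of the cavity evolution for every finite even mixture, at every positive temperature and uniform field. For the zero-field SK glass we find the exponent $1/4$ and a non-Gaussian limit process. To our knowledge both are new.

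The exponent comes from a balance. Over $M$ steps, clusters that separate at a small overlap $q$ gain random free energies of order $q\sqrt M$ from the levels of order $q$. The gaps between the leading clusters at that level have order $1/q$. The two scales agree at $q\sim M^{-1/4}$.

Throughout, $N\to\infty$ is taken before $M\to\infty$, as in [3]. We do not obtain a rate at which $M$ may grow with $N$.

*The model.* Fix independent standard Gaussian variables $J_{i_1\dots i_p}$, indexed by even $p$ and by tuples of positive integers. The same array is used for every $N$. For $\sigma\in\{\pm1\}^N$ let

$$
H_N(\sigma)=\sum_p H_{N,p}(\sigma)+h\sum_{i\le N}\sigma_i,\qquad
H_{N,p}(\sigma)=\frac{b_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p\le N}J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}. \tag{1}
$$

We assume that $\xi(q)=\sum_p b_p^2q^p$ is a nonzero polynomial. The temperature is absorbed in $b_p$ and $h$. Write $Z_N=\sum_\sigma e^{H_N(\sigma)}$, and $\langle\cdot\rangle$ for the Gibbs average.

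The SK model at inverse temperature $\beta$ has $\xi(q)=\beta^2q^2/2$. Its diagonal couplings affect neither the Gibbs measure nor the limits below.

Let $\mu$ be the Parisi measure. Put $S=\xi'(1)$ and $\zeta(s)=\mu\{q:\xi'(q)\le s\}$. We use the Parisi equation in any dimension $d$:

$$
\partial_sW+\tfrac12\big(\Delta W+\zeta(s)|\nabla W|^2\big)=0 . \tag{2}
$$

Denote by $\mathsf T_{s,s'}F$ its solution at time $s$ with value $F$ at time $s'\ge s$. If $\zeta\equiv z$ on $[s,s')$, then

$$
\mathsf T_{s,s'}F(x)=z^{-1}\log\mathbb E\, e^{zF(x+B_{s'-s})},
$$

where $B$ is a standard Brownian motion. For $z=0$ this is the plain average. Set $\Phi(s,\cdot)=\mathsf T_{s,S}\log 2\cosh$.

We use the following known facts.

**(a)** Suppose $F$ has bounded derivatives of all positive orders, in $x$ and in any parameters. Then so does the solution of (2). The solution and its derivatives are Lipschitz in $s$, obey Itô's formula, and depend continuously on $\zeta\in L^1$ in the uniform norm. This is proved in [16,17] for $d=1$, and the proof by Duhamel's formula works in every dimension.

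The operators $\mathsf T$ preserve order, convexity, and bounds on each first partial derivative. They commute with adding constants, and act term by term on sums of functions of different coordinates. The function $\Phi$ is even in $x$, with $|\Phi_x|\le1$ and $0<\Phi_{xx}\le1$.

**(b)** The pressure $P=\lim N^{-1}\mathbb E\log Z_N$ is given by [4,5]

$$
P=\Phi(0,h)-\tau,\qquad \tau=\tfrac12\sum_p(p-1)e_p,\qquad e_p=b_p^2\Big(1-\int q^p\,d\mu\Big). \tag{3}
$$

Moreover, $\mathbb E\langle|H_{N,p}/N-e_p|\rangle\to0$ [18].

**(c)** Let $dX=\zeta\Phi_x(s,X)\,ds+dB$ with $X_0=h$, and let $\Gamma(q)=\mathbb E\,\Phi_x(s,X_s)^2$ at $s=\xi'(q)$. Then [16,19]

$$
\Gamma(q)=q,\qquad \Gamma'(q)\le1\qquad\text{for } q\in\operatorname{supp}\mu . \tag{4}
$$

If $h=0$, then $0\in\operatorname{supp}\mu$.

**(d)** The array of overlaps of independent Gibbs samples converges in law to that of the Ruelle cascade with parameter $\mu$. If $h=0$, each replica of the cascade carries an independent uniform sign [7, Theorem 1.2].

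**(e)** For the SK model with $h=0$ and $\beta>1$, the support of $\mu$ is an interval $[0,q_\beta]$ with $q_\beta>0$ [8].

*The scaling limit.* For $a=(a_0,\dots,a_n)$ and $m>0$, put $L_m(a)=m^{-1}\log\sum_ie^{ma_i}$. This is nonincreasing in $m$, and

$$
\max_i a_i\le L_m(a)\le\max_ia_i+m^{-1}\log(n+1).
$$

For an integrable random vector with $x_0=0$, the function $a\mapsto\mathbb E\max_i(a_i+x_i)$ determines the law, since its right derivative in $a_0$ is the distribution function. The function $a\mapsto\mathbb EL_1(a+x)$ also determines the law. Up to a constant, it is the first function for $x$ plus independent Gumbel variables, whose characteristic function has no zeros.

**Definition (the limit process).** Given $0=t_0<\dots<t_n$ and $K>0$, let $U=U^K(r,a)$, $0\le r\le K$, solve

$$
\partial_rU+r\sum_{i,j}(t_i\wedge t_j)\big[U_{ij}+r\,(U_iU_j-\delta_{ij}U_i)\big]=0,\qquad U(K,\cdot)=L_K . \tag{5}
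$$

Here subscripts are derivatives in $a$. We denote by $\mathcal X$ the continuous process with $\mathcal X(0)=0$ and

$$
\mathbb E\max_i\big(a_i+\mathcal X(t_i)\big)=\lim_{K\to\infty}U^K(0,a). \tag{6}
$$

Its existence is part of Theorem 1.

Equation (5) is an instance of (2). If $GG^{\mathsf T}=(t_i\wedge t_j)$, then $U(\sqrt s,\,a+Gx-ts^{3/2}/3)$ solves (2) with $\zeta(s)=\sqrt s$. Hence $U^K$ is convex and has bounded derivatives in $a$, with $U_i\ge0$ and $\sum_iU_i=1$.

Our main result is the following.

**Theorem 1.** *Consider the model (1), with any nonzero even polynomial mixture $\xi$ and any $h\in\mathbb R$. As $N\to\infty$, the process $\big(\log(Z_{N+k}/Z_N)-kP\big)_{k\ge0}$ converges in finite-dimensional distributions to a centered process $(\ell_k)$ with stationary increments. Interpolate $\ell$ linearly and let $M\to\infty$.*

*i. If $h\neq0$, then $(\ell_{Mt}/\sqrt{vM})_{t\ge0}$ converges to standard Brownian motion. Here $v=\operatorname{Var}\Phi(s_*,h+B_{s_*})>0$ and $s_*=\xi'(\min\operatorname{supp}\mu)$.*

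*ii. If $h=0$ and $\mu(\{0\})=0$, then $c=\xi''(0)$ is positive, and $\kappa=\lim_{q\downarrow0}\mu([0,q])/q$ exists in $(0,\infty)$. Moreover,*

$$
(\ell_{Mt}/\Lambda)_{t\ge0}\ \Longrightarrow\ \mathcal X,\qquad \Lambda=\Big(\frac{cM}{2\kappa^2}\Big)^{1/4}. \tag{7}
$$

*This case includes the zero-field SK model for every $\beta>1$.*

*iii. If $h=0$ and $\mu(\{0\})=m_0>0$, then for $0<t_1<\dots<t_n$ the vector $(\ell_{\lfloor Mt_i\rfloor})_i$ converges in law to $(\log(V_i/V_0))_i$. The $V_i$ are independent copies of a positive $m_0$-stable variable, which is constant if $m_0=1$.*

*In cases i and ii the convergence is in law for the locally uniform topology, and all moments at fixed times converge.*

The second theorem describes $\mathcal X$ and the renewal of the Gibbs state. Given the couplings, sample $\sigma$ at size $N$ and $\sigma'$ independently at size $N+M$. Let $R_{N,M}=N^{-1}\sum_{i\le N}\sigma_i\sigma_i'$.

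**Theorem 2.** *i. The process $\mathcal X$ has stationary increments and is self-similar with exponent $1/4$. The variable $\mathcal X(1)$ is symmetric and is not Gaussian. In fact,*

$$
\log\mathbb P\big(\mathcal X(1)>x\big)\sim-\tfrac12\,(3x/2)^{4/3}\qquad(x\to\infty). \tag{8}
$$

*ii. In case ii of Theorem 1, $\kappa\Lambda|R_{N,M}|$ converges in law as $N\to\infty$ and then $M\to\infty$. The limit does not depend on the model, and it has a bounded nonincreasing density on $(0,\infty)$.*

*Proof of Theorem 1.* We first express the law of $\ell$ through (2), in a dimension equal to the number of added spins. We then remove the upper levels of the hierarchy and analyze the levels near the bottom.

Put

$$
\phi(s,x)=\Phi(s,h+x)-\Phi(0,h),\qquad Y_k(s,x)=\sum_{j\le k}\phi(s,x_j).
$$

Each $Y_k$ solves (2), and $Y_k(0,0)=0$. For $0=k_0<\dots<k_n$ write $Y=(Y_{k_i})_{i\le n}$. For $A\in\mathbb R^{n+1}$ let

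$$
W(s,\cdot)=\mathsf T_{s,S}\,L_1\big(A+Y(S,\cdot)\big). \tag{9}
$$

**Lemma 3.** *The limit $\ell$ exists, is centered, has stationary increments, and satisfies*

$$
\mathbb E\,L_1\big((A_i+\ell_{k_i})_i\big)=W(0,0). \tag{10}
$$

*For $h=0$, take $n=1$, $k_1=M$ and $A_0=0$. Let $dX=\zeta\nabla W\,ds+dB$ with $X_0=0$, and put $\Pi_s=\partial_{A_1}W(s,X_s)$. Then the law of $|R_{N,M}|$ converges to*

$$
\mu(dq)\int_{\mathbb R}\mathbb E\big[\Pi_s(1-\Pi_s)\big]\,dA_1,\qquad s=\xi'(q). \tag{11}
$$

*Proof.* As in [3], we sort the terms of $H_{N+k}$ by the number of new indices:

$$
H_{N+k}(\sigma,\varepsilon)=H_N(\sigma)+\Theta_k(\sigma)+\sum_{j\le k}\varepsilon_j\big(h+\eta_j(\sigma)\big)+\omega_k(\sigma,\varepsilon).
$$

The $\eta_j$ are independent Gaussian fields with covariance $\xi'(\sigma\cdot\sigma'/N)$. The remainder $\omega_k$ is centered Gaussian with variance $O(1/N)$. The pair $(\eta,\omega_k)$ is independent of $H_N$. Finally,

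$$
\Theta_k=\sum_p\Big[\Big(\frac N{N+k}\Big)^{(p-1)/2}-1\Big]H_{N,p}.
$$

With probability tending to one, $\max|H_{N,p}|\le CN$, so $\Theta_k$ is bounded. By (b), $\Theta_k\to-k\tau$ in $\mathbb E\langle\cdot\rangle$-probability. Averaging over the new couplings and using the Schwarz inequality, we get

$$
\Big\langle\sum_\varepsilon\big|e^{\Theta_k+\omega_k}-e^{-k\tau}\big|\,e^{\sum_j\varepsilon_j(h+\eta_j)}\Big\rangle\to0\quad\text{in probability}.
$$

Since $2\cosh\ge1$, this and (3) give

$$
\log(Z_{N+k}/Z_N)-kP=\log\big\langle e^{Y_k(S,\eta)}\big\rangle+o_{\mathbb P}(1). \tag{12}
$$

The same estimate shows that, at size $N+k$, the law of the first $N$ spins is asymptotically the Gibbs measure at size $N$ tilted by $e^{Y_k(S,\eta)}$, in total variation.

Let $F=L_1(A+Y(S,\cdot))$. We use the standard continuity of cavity functionals [10,20]. The function $e^F$ is bounded away from zero and grows at most exponentially. Truncate it from above and approximate the logarithm by polynomials. This approximates $\mathbb E\log\langle e^{F(\eta)}\rangle$, uniformly in the Gibbs measure, by means of continuous functions of finitely many overlaps. For $h=0$ these functions are unchanged when a replica changes sign, because $F$ is even and $\xi'$ is odd.

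By (d), the functional converges to its value on the cascade. For a cascade with finitely many levels this value is $\mathsf T_{0,S}F(0)$ [9,20]. The uniform approximation and (a) extend this identity to every $\mu$.

The logarithms on the right of (12) are bounded below and have bounded exponential moments, so they are uniformly integrable. Every limit point therefore satisfies (10), which determines its law. Taking $F=Y_k(S,\cdot)$ gives $\mathbb E\ell_k=0$. Replacing $N$ by $N+1$ gives stationarity of the increments.

For (11), write $Y=Y_M(S,\eta)$ and let $g$ be continuous and even. Then

$$
\frac{\langle g(R_{12})e^{Y(\sigma^2)}\rangle}{\langle e^Y\rangle}
=\int_{\mathbb R}\frac{\langle g(R_{12})e^{A_1+Y(\sigma^2)}\rangle}{\langle1+e^{A_1+Y}\rangle^2}\,dA_1 .
$$

Give each configuration a label $i\in\{0,1\}$ with weight $e^{i(A_1+Y)}$. The integrand is the Gibbs average of $g(R_{12})\mathbf 1\{i^1=0,\ i^2=1\}$ in this enlarged system. Its mean is $O(e^{-|A_1|})$ uniformly in $N$, and converges by the same approximation.

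Tilting a finite cascade does not change its overlap law. Given overlap $q$, the fields of two replicas follow the diffusion $X$ together until time $\xi'(q)$, and independently afterwards [20]. The martingale $\Pi_s$ is the conditional probability of label 1. This gives (11) for finite cascades, and (a) extends it to every $\mu$. ∎

The next estimate removes all levels above a given one, at a cost that does not depend on the number of added spins.

**Lemma 4.** *If $0<m\le\zeta(s)$, then*

$$
\max_i\big(A_i+Y_{k_i}(s,x)\big)\le W(s,x)\le L_m\big(A+Y(s,x)\big). \tag{13}
$$

*Proof.* The lower bound holds because $\mathsf T$ preserves order. On an interval where $\zeta\equiv z>0$, the operator $\mathsf T$ commutes with $L_z$. Since $\zeta$ is nondecreasing and $L_z$ is nonincreasing in $z$, the upper bound follows for step functions by backward induction. Fact (a) gives the general case. ∎

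We also need the form of $\mu$ near the origin. The derivatives of $\Gamma$ used here were introduced by Auffinger and Chen [16].

**Lemma 5.** *Let $h=0$. If $\mu(\{0\})>0$, then $0$ is isolated in $\operatorname{supp}\mu$. If $\mu(\{0\})=0$, then $c>0$ and $\Phi_{xx}(0,0)=c^{-1/2}$. In that case $\mu$ has a density near the origin, which tends there to*

$$
\kappa=\frac{\xi^{(4)}(0)+c^4\,\Phi_{xxxx}(0,0)^2}{2c^{3/2}}>0 .
$$

*Proof.* Put $u_j=\partial_x^j\Phi(s,X_s)$, with $X$ as in (c). Itô's formula gives

$$
du_1=u_2\,dB,\qquad du_2=-\zeta u_2^2\,ds+u_3\,dB,\qquad du_3=-3\zeta u_2u_3\,ds+u_4\,dB .
$$

Hence $\Gamma'=\xi''\,\mathbb Eu_2^2$, and almost everywhere

$$
\Gamma''=f_1-\mu([0,q])f_2,\qquad f_1=\xi'''\,\mathbb Eu_2^2+(\xi'')^2\,\mathbb Eu_3^2,\qquad f_2=2(\xi'')^2\,\mathbb Eu_2^3 . \tag{14}
$$

Both $f_1$ and $f_2$ are Lipschitz. By evenness $f_1(0)=0$, and

$$
f_1'(0+)=\xi^{(4)}(0)\,\Phi_{xx}(0,0)^2+c^3\,\Phi_{xxxx}(0,0)^2 .
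$$

We claim that $\Phi_{xxxx}(0,0)<0$. Start $X$ at a small $x>0$, and let $T$ be its hitting time of $0$. The process $u_3\exp(3\int\zeta u_2)$ is a bounded martingale, and it vanishes at $T$ by oddness. Since $(\log\cosh)'''<0$ on $(0,\infty)$ and $u_2>0$,

$$
\Phi_{xxx}(0,x)\le\mathbb E\big[(\log\cosh)'''(X_S);\,T>S\big].
$$

The law of $X$ has density $\exp\int\zeta\,d\Phi(s,B_s)$ with respect to Brownian motion started at $x$. Integration by parts shows that this density is bounded below on paths confined to $[0,2]$. Brownian motion stays in $(0,2)$ and ends above $1$ with probability at least a constant times $x$. So $\Phi_{xxx}(0,x)\le-c'x$ for some $c'>0$, which proves the claim.

Suppose that $0$ is not isolated in the support. By (4), $\Gamma'(0)=c\,\Phi_{xx}(0,0)^2=1$. Thus $c>0$, $f_2(0)=2\sqrt c$ and $f_1'(0+)>0$. If $0$ were an atom, (14) would give $\Gamma''<0$ near $0$, hence $\Gamma(q)<q$ there. This contradicts (4), and proves the first assertion.

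Now let $\mu(\{0\})=0$. Then $0$ is not isolated, by (c). Take a small $q_1>0$ in the support, and suppose $(q',q'')\subset(0,q_1)$ is a gap with both endpoints in the support. On the gap $\mu([0,q])$ is a small constant, so $\Gamma'''>0$ by (14). The function $\Gamma'$ is therefore strictly convex there, and by (4) it is at most $1$ at the endpoints. This contradicts $\Gamma(q'')-\Gamma(q')=q''-q'$.

Thus $[0,q_1]\subset\operatorname{supp}\mu$. On this interval $\Gamma''=0$, so $\mu([0,q])=f_1/f_2$. The derivative of this ratio tends to $f_1'(0+)/f_2(0)=\kappa$. ∎

By (e) and Lemma 5, the zero-field SK model belongs to case ii for every $\beta>1$.

**Lemma 6.** *Let $\alpha=\frac12,\frac14,0$ in cases i, ii, iii respectively. Then $\mathbb E|\ell_k|^j\le C_jk^{j\alpha}$ for all $j,k\ge1$.*

*Proof.* For $0<m\le1$ let $s_m=\inf\{s:\zeta(s)\ge m\}$. Take $n=1$, $k_1=k$ and $x\ge0$.

With $A=(0,-x)$, equation (10) gives $\mathbb E(\ell_k-x)_+\le W(0,0)$. Before $s_m$ we have $\zeta\le m$, so $e^{mW(s,B_s)}$ is a submartingale. By (13),

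$$
\mathbb E(\ell_k-x)_+\le m^{-1}e^{-mx}\big(\mathbb Ee^{m\phi(s_m,B_{s_m})}\big)^k .
$$

With $A=(-x,0)$ we get $\mathbb E(-\ell_k-x)_+\le W(0,0)$, because $\mathbb E\ell_k=0$. Let $X$ start at $0$ and have drift $\zeta\nabla Y_k$. Its coordinates are independent, and $e^{m(W-Y_k)(s,X_s)}$ is a submartingale before $s_m$. Writing $X$ also for one coordinate, we obtain

$$
\mathbb E(-\ell_k-x)_+\le m^{-1}e^{-mx}\big(\mathbb Ee^{-m\phi(s_m,X_{s_m})}\big)^k .
$$

Both $\phi(s,B_s)$ and $-\phi(s,X_s)$ have nonpositive drift and quadratic variation $\phi_x^2\,ds$. Each of the two one-coordinate means is therefore at most

$$
1+\frac{m^2}2\int_0^{s_m}\mathbb E\big[\phi_x^2e^{|\phi|}\big]ds .
$$

We have $|\phi(s,x)|\le|x|+S$ and $|X_s|\le|B_s|+s$. So this expression is at most $1+Cm^2$. If $h=0$, then $|\phi_x|\le|x|$, and it is at most $1+Cm^2s_m^2$.

In case i choose $m=k^{-1/2}$. In case ii Lemma 5 gives $s_m\le Cm$, and we choose $m=k^{-1/4}$. In case iii choose $m=m_0$, so that $s_m=0$. In each case $\mathbb E(|\ell_k|-x)_+\le Cm^{-1}e^{-mx}$, which gives the moment bounds. ∎

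Lemma 6, stationarity of the increments and Kolmogorov's criterion give tightness of the rescaled paths in cases i and ii. Lemma 6 also gives uniform integrability in all three cases. It remains to find the limit of (10) with $k_i=\lfloor Mt_i\rfloor$.

*i.* Since $\Gamma(0)=\Phi_x(0,h)^2>0$, equation (4) gives $s_*>0$. Strict convexity of $\Phi$ then gives $v>0$. On $[0,s_*)$ we have $\zeta=0$, so $W(0,0)=\mathbb EW(s_*,B_{s_*})$.

Fix $\lambda>0$ and let $m=\lambda/\sqrt M$, so that $s_m\to s_*$. Apply (13) at $s_m$, and use the submartingale $e^{mW}$ on $[s_*,s_m]$. Since $|\phi_x|\le1$, this gives

$$
0\le W(s_*,x)-\max_i\big(A_i+Y_{k_i}(s_*,x)\big)\le\frac{\log(n+1)}m+\frac{k_nm(s_m-s_*)}2 .
$$

Divided by $\sqrt M$, the right side vanishes as $M\to\infty$ and then $\lambda\to\infty$. The sequence $Y_k(s_*,B_{s_*})$ is a centered random walk with step variance $v$. Taking $A=\sqrt{vM}\,a$, the central limit theorem proves i.

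*ii.* Fix $K$ and take $A=\Lambda a$. Introduce the rescaled level $r=\kappa\Lambda s/c$, and let $s^K$ correspond to $r=K$. By Lemma 5, $\Lambda\zeta(s)-r\to0$ uniformly for $r\le K$. We compare $W$ with

$$
\widehat W(s,x)=\Lambda\,U^K\big(r,\,a+Y(s,x)/\Lambda\big).
$$

Let $\mathcal E$ be the left side of (2) evaluated at $\widehat W$. Put $C_{ij}=t_i\wedge t_j$ and

$$
\gamma_{ij}(s,x)=\frac{c}{2\kappa\Lambda^3}\sum_{l\le k_i\wedge k_j}\phi_x(s,x_l)^2 .
$$

Since each $Y_k$ solves (2) and $U^K$ solves (5), the chain rule gives

$$
\mathcal E\,ds=\Lambda\sum_{i,j}\Big[(\gamma_{ij}-rC_{ij})U_{ij}+(\Lambda\zeta\,\gamma_{ij}-r^2C_{ij})(U_iU_j-\delta_{ij}U_i)\Big]dr . \tag{15}
$$

Call a process *admissible* if $X_s=B_s+\int_0^s\zeta\theta$, where $\theta$ is adapted and each $|\theta_l|\le1$. Its coordinates satisfy $|X_{s,l}-B_{s,l}|\le Cs^2$.

Now $\phi_x(s,x)=\Phi_{xx}(s,0)x+O(x^2)$, and $\Phi_{xx}(s,0)\to c^{-1/2}$ as $s\to0$. Hence

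$$
\mathbb E\big|\phi_x(s,X_{s,l})^2-B_{s,l}^2/c\big|=o(s).
$$

Also $\mathbb E|\sum_{l\le k}(B_{s,l}^2-s)|\le s\sqrt{2k}$. The definition of $\Lambda$ gives $Ms/(2\kappa\Lambda^3)=r$. Therefore

$$
\sup_{s\le s^K}\mathbb E\,|\gamma_{ij}(s,X_s)-rC_{ij}|\to0,\qquad
\mathbb E\int_0^{s^K}|\mathcal E(s,X_s)|\,ds=o(\Lambda). \tag{16}
$$

Both estimates are uniform in $a$ and in the admissible process.

The difference $D=W-\widehat W$ satisfies

$$
\partial_sD+\tfrac12\Delta D+\tfrac12\zeta\,(\nabla W+\nabla\widehat W)\cdot\nabla D=-\mathcal E . \tag{17}
$$

Lemma 4 gives $|D(s^K,\cdot)|\le\Lambda\,(K^{-1}\log(n+1)+o(1))$.

Take any admissible process up to time $s$, and continue it with the drift appearing in (17). The result is admissible, because each spatial first derivative of $W$ and of $\widehat W$ is bounded by $1$. Itô's formula and (16) yield

$$
\mathbb E\,|D(s,X_s)|\le\Lambda\Big(\frac{\log(n+1)}K+o(1)\Big),\qquad s\le s^K, \tag{18}
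$$

with the same uniformity.

At $s=0$, equations (10) and (18) give

$$
\limsup_{M\to\infty}\Big|\mathbb E\max_i\big(a_i+\ell_{k_i}/\Lambda\big)-U^K(0,a)\Big|\le\frac{\log(n+1)}K .
$$

So the limit in (6) exists, and every limit point of the rescaled paths satisfies (6). This proves (7). Applied to the SK model, it also constructs $\mathcal X$.

*iii.* Lemma 4 at $s=0$ gives $W(0,0)\le L_{m_0}(A)$. By Lemma 5, $\zeta\equiv m_0$ on some interval $[0,s']$ with $s'>0$. Hence

$$
e^{m_0W(0,0)}=\mathbb Ee^{m_0W(s',B_{s'})}\ge\mathbb E\max_ie^{m_0A_i}e^{m_0Y_{k_i}(s',B_{s'})}.
$$

The variable $e^{m_0\phi(s',B_{s'})}$ has mean one and is not constant. Thus the factors $e^{m_0Y_{k_i}}$ are densities of product probability measures, any two of which differ in a diverging number of identically distributed coordinates. By the law of large numbers these measures are asymptotically mutually singular, so the right side tends to $\sum_ie^{m_0A_i}$.

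It follows that $W(0,0)\to L_{m_0}(A)$. On the other hand, $\sum_ie^{A_i}V_i$ has the law of $e^{L_{m_0}(A)}V_0$. So $L_{m_0}(A)$ is also the value of the left side of (10) for the vector $(\log(V_i/V_0))_i$. This proves iii. ∎

*Proof of Theorem 2.*

*i.* Stationarity of the increments passes to the limit. Self-similarity follows by replacing $M$ with $\lambda M$ in (7).

Take $n=1$ and $t_1=1$, and put $w(r,y)=U^K(r,(0,y))$. Then

$$
w_r+rw_{yy}-r^2w_y(1-w_y)=0,\qquad w(K,y)=K^{-1}\log(1+e^{Ky}), \tag{19}
$$

and $w(0,y)\to\mathbb E(y+\mathcal X(1))_+$ as $K\to\infty$. The function $w(r,-y)+y$ solves the same problem, so it equals $w(r,y)$. Hence $\mathcal X(1)$ is symmetric.

The functions $0$ and $y$ solve the equation, and $r^{-1}\log(1+e^{ry})$ is a supersolution. Therefore

$$
y_+\le w(r,y)\le r^{-1}\log(1+e^{ry}).
$$

Along the path $y+B_{r^2}-r^3/3$, the process $w$ is a supermartingale, while $e^{mw}$ is a submartingale for $r\le m$. For $0<m\le K$ we conclude that

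$$
\mathbb E\big(y+mB_1-m^3/3\big)_+\le w(0,y)\le m^{-1}e^{my+m^4/6}. \tag{20}
$$

Let $K\to\infty$, and take $y=-x$ with $x=2m^3/3$. Both bounds have logarithm asymptotic to $-m^4/2$. This gives (8) with $\mathbb E(\mathcal X(1)-x)_+$ in place of the probability. To pass to the probability, use

$$
\mathbb P(\mathcal X(1)>x)\le\mathbb E(\mathcal X(1)-x+1)_+,\qquad
\mathbb E(\mathcal X(1)-x)_+\le\|\mathcal X(1)\|_j\,\mathbb P(\mathcal X(1)>x)^{1-1/j},
$$

with $j$ arbitrarily large.

*ii.* We first construct the candidate law. Take $K\ge1$ and let

$$
dy_r=\sqrt{2r}\,dB_r+r^2\big(2w_y(r,y_r)-1\big)dr,\qquad y_0=a. \tag{21}
$$

Put $\pi_r=w_y(r,y_r)$ and $\chi_r=w_{yy}(r,y_r)$, and define

$$
\varrho^K(r)=\int_{\mathbb R}\mathbb E_a\big[\pi_r(1-\pi_r)\big]\,da,\qquad 0\le r\le K .
$$

By (19), $d\pi=\sqrt{2r}\,\chi\,dB$. Writing $\simeq$ for equality up to martingale terms, we also have

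$$
d\chi\simeq-2r^2\chi^2dr,\qquad
d[\pi(1-\pi)]\simeq-2r\chi^2dr,\qquad
d[w-y\pi]\simeq\big[r^2\pi(1-\pi)-2r\chi\big]dr . \tag{22}
$$

We draw four consequences.

First, $\varrho^K$ is a probability density. Indeed, $\chi-r\pi(1-\pi)$ has drift $-\pi(1-\pi)$ and vanishes at $r=K$. It is therefore nonnegative, and

$$
\int_0^K\varrho^K\,dr=\int w_{yy}(0,a)\,da=1 .
$$

Second, $\varrho^K$ is nonincreasing and bounded uniformly in $K$. The process $\pi(1-\pi)$ is a supermartingale. By symmetry and (20) with $m=1$, for $a_*\ge0$,

$$
\int_{|a|>a_*}\mathbb E_a[\pi_r(1-\pi_r)]\,da\le2w(0,-a_*)\le2e^{1/6-a_*}. \tag{23}
$$

Third, these densities are tight. The process $w-y\pi$ is nonnegative at $r=K$. Since $\chi\ge r\pi(1-\pi)$, its drift is at most $-r^2\pi(1-\pi)$. Hence

$$
\int_0^Kr^2\varrho^K\,dr\le\int_{\mathbb R}(w-aw_y)(0,a)\,da=4\int_{-\infty}^0w(0,a)\,da\le4e^{1/6}.
$$

Fourth,

$$
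0\le w_{yy}(r,y)\le r+2\qquad(r\le K-1). \tag{24}
$$

To see this, start (21) at $(r,y)$. Since $0\le\pi\le1$, we have $\mathbb E\int_r^{r+1}2r'\chi_{r'}^2\,dr'\le1$. So $\mathbb E\chi_{r'}\le1$ for some $r'\in[r,r+1]$. The first relation in (22) then gives $w_{yy}(r,y)\le\mathbb E\chi_{r'}+r+1$.

We now compare (11) with $\varrho^K$. Fix $r_0$ and take $K\ge r_0+1$, $r\le r_0$ and $A_1=\Lambda a$. Let $X$ be the diffusion of Lemma 3, which is admissible, and put $y^M_r=a+Y_M(s,X_s)/\Lambda$. Below, $C$ depends only on $r_0$.

The function $W$ is convex in $A_1$. Apply (18) along $X$ at the three parameter values $a$ and $a\pm K^{-1/2}$, and compare difference quotients using (24). This gives

$$
\limsup_{M\to\infty}\mathbb E\,\big|\Pi_s-w_y(r,y^M_r)\big|\le CK^{-1/2}. \tag{25}
$$

By (17), the drift of $D$ along $X$ is $\frac12\zeta|\nabla D|^2-\mathcal E$. Equations (16) and (18) therefore imply

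$$
\tfrac12\,\mathbb E\int_0^{s^K}\zeta|\nabla D|^2\,ds\le\Lambda\Big(\frac{2\log2}K+o(1)\Big).
$$

Let $\widehat X$ be the diffusion with drift $\zeta\nabla\widehat W$. By Girsanov's theorem, the relative entropy of $X$ with respect to $\widehat X$ on $[0,s]$ is $\frac12\mathbb E\int_0^s\zeta^2|\nabla D|^2$. Since $\Lambda\zeta\le r_0+o(1)$ there, this is at most $C/K+o(1)$. By Pinsker's inequality, the two laws differ by at most $CK^{-1/2}+o(1)$ in total variation.

Along $\widehat X$, the process $y^M$ has quadratic variation $2\gamma_{11}\,dr$ and drift $\Lambda\zeta\,\gamma_{11}(2w_y-1)\,dr$. By (16), the martingale central limit theorem and the Lipschitz continuity of $w_y$, it converges in law to the solution of (21). Together with (25), this gives

$$
\limsup_{M\to\infty}\Big|\mathbb E[\Pi_s(1-\Pi_s)]-\mathbb E_a[\pi_r(1-\pi_r)]\Big|\le CK^{-1/2}. \tag{26}
$$

Let $\nu_M$ be the image of (11) under $q\mapsto r=\kappa\Lambda\xi'(q)/c$. By Lemma 5, $\mu(dq)\,dA_1=(1+o(1))\,dr\,da$ for bounded $r$.

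Let $g\ge0$ be continuous with compact support. Restrict the integral in (11) to $|a|\le a_*$, and apply Fatou's lemma with (26) and (23). Letting $K\to\infty$ and then $a_*\to\infty$, we obtain

$$
\liminf_{M\to\infty}\int g\,d\nu_M\ \ge\ \limsup_{K\to\infty}\int g\,\varrho^K\,dr .
$$

Let $\nu$ be a weak limit point of $\varrho^K(r)\,dr$. It is a probability measure with a bounded nonincreasing density, and it does not depend on the model. The last inequality shows that every vague limit point of $\nu_M$ dominates $\nu$. Such a limit point has mass at most one, so it equals $\nu$. Thus $\nu_M\to\nu$ weakly. Since $\xi'(q)/(cq)\to1$ as $q\to0$, the variable $\kappa\Lambda|R_{N,M}|$ has the same limit. ∎

*Discussion.* The principle of [3] gives the mean speed of the cavity evolution. Theorem 1 shows that the fluctuations about this mean are decided by the bottom of the Parisi measure. The upper levels carry the speed, but by Lemma 4 they drop out of the scaling limit.

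Stationarity alone does not select the exponent, since every cascade is stationary, whatever its behavior at small overlaps. The selection comes from optimality. Through Lemma 5, the conditions (4) leave two options in zero field: an isolated atom at the origin, or a finite positive density there. For example, every zero-field model without a two-spin term falls in case iii.

In case ii, $\mathcal X$ has the covariance of a fractional Brownian motion of index $1/4$, so successive free energy increments are negatively correlated. Its tails (8) are heavier than Gaussian. Theorem 2 also gives a rate for chaotic size dependence: in the iterated limit, a Gibbs state keeps an overlap of order $M^{-1/4}$ with the state $M$ spins later.

The main question left open is how large $M$ may be at finite $N$. Our use of (d) is qualitative and gives no rate. For the zero-field SK glass, the variance of order $N^{1/3}$ found in [13] shows that growth as $M^{1/4}$ cannot persist for $N^{2/3}\ll M\le N$. We conjecture, but have not proved, that (7) describes the whole range $1\ll M\ll N^{2/3}$.
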